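# Attraction to Friends and the Stability of the Sparse ERGM Reference Model under Fast Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse reference model for exponential family random graphs (ERGMs) is the fast mixing equilibrium of a contact formation process, in which $N$ individuals move at random among order $N$ settings and form ties only when co-located. We ask whether this remains true when each friend present multiplies the attractiveness of a setting by $e^\beta$. With formation and dissolution rates $r_f,r_\ell$ fixed, and the fast mixing limit taken before $N\to\infty$, we prove that there is a sharp threshold at $\beta_c=(\log N)^2/(N\log(1+r_f/r_\ell))$. For $\beta\le(1-\varepsilon)\beta_c$, the equilibrium approaches the sparse reference model in total variation. For $\beta\ge(1+\varepsilon)\beta_c$, it approaches the conventional Bernoulli model of constant density. Any fixed $\beta>0$ thus gives a dense equilibrium. However, a network started empty then stays sparse for a time $\exp\{(1+o(1))(\log N)^4/(8\beta^2\log(1+r_f/r_\ell))\}$.

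## 1 Introduction

A process interpretation of a network model is most useful when we know which of its simplifications matter. Butts (2019) obtained the sparse reference model of Krivitsky et al. (2011) from a process in which individuals move rapidly among social settings, or foci (Feld, 1981), and can become tied only while sharing one. In that process, movement is blind to the network: people meet their friends no more often than they meet strangers. In this paper, we ask how much preference for the company of friends the interpretation can tolerate.

We answer this question for logit choice among foci, in the fast mixing limit, with fixed tie rates and a number of foci proportional to $N$. In equilibrium, the tolerance is of order $(\log N)^2/N$, and we find its exact constant. Beyond this point, the process generates the dense reference model that the sparse model was designed to replace. For a fixed preference, constant mean degree survives as a long-lived transient, and we determine the logarithm of its lifetime to leading order.

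The rest of this section reviews the two reference models and earlier work on feedback between ties and settings. Section 2 defines the model and states the results, which are proved in section 3. Section 4 considers time scales and bounded forms of attraction, and section 5 concludes.

### 1.1 Background on Reference Models

Let $t_e(g)$ be the number of edges of a graph $g$ on $N$ vertices. Let $Q_z$ be the homogeneous Bernoulli graph with edge odds $z$, so that $Q_z(g)\propto z^{t_e(g)}$.

Taking $z=e^\theta$ gives the edge-only ERGM under the counting measure, whose mean degree is linear in $N$. Taking $z=e^\theta/N$ gives the edge-only ERGM under the *Krivitsky reference measure* $N^{-t_e(g)}$, whose mean degree tends to $e^\theta$. Butts (2019) derived the second model with $\theta=\log(r_fP/r_\ell)$, where $P$ is the mean population of a focus. He later extended the derivation to networks with reciprocity (Butts, 2020; see Butts, 2023, for a review). Migration is independent of ties in both derivations.

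### 1.2 Feedback between Ties and Settings

The closest earlier work is that of Ehrhardt et al. (2006, section VI). Their agents link when they share an attribute, lose links at a constant rate, and rapidly revise the attribute by a logit rule that favors agreement with neighbors. If attributes are read as foci, these are the transition rules used here. By approximation and simulation, together with the exact solution of a limiting case, they find discontinuous transitions and hysteresis.

Their scaling, however, has a fixed number of attributes and a per-pair formation rate of order $1/N$. Mean degree is therefore bounded in every phase by construction. In the contact formation process, the per-pair rate is fixed and sparsity must be produced by the number of foci, so that it can be lost altogether.

Among rigorous results, Athreya et al. (2025) derive large-$N$ dynamics for a dense graph coevolving with a binary attribute. Abrupt transitions and slow equilibration are also known for ERGMs with explicit dependence terms (Jonasson, 1999; Bhamidi et al., 2011), where the equilibrium is specified in advance. We have no closed form for the equilibrium studied here, and we know of no earlier determination of its threshold or of the lifetime of its sparse state.

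## 2 A Contact Formation Model with Attraction

Each vertex $i$ of an $N$-element set $V$ occupies a focus $x_i\in\{1,\dots,M\}$. Non-adjacent vertices in the same focus form a tie at rate $r_f$, and each tie dissolves at rate $r_\ell$. At rate $r_m$, vertex $i$ chooses its focus anew, with

$$\Pr(i\text{ chooses }a)\propto e^{\beta n_i(a)},\tag{1}$$

where $n_i(a)$ is the number of neighbors of $i$ in focus $a$, and $\beta\ge0$. Setting $\beta=0$ recovers the process of Butts (2019).

Throughout, $r_f,r_\ell>0$ are fixed, time is measured in units of $1/r_\ell$, and $P=N/M$ tends to a positive finite limit as $N\to\infty$. We write

$$f=\frac{r_f}{r_\ell},\qquad \delta=\frac f{1+f},\qquad L=\log(1+f),\qquad m=\log M,\qquad c=\frac{m^2}{2\beta}.$$

The Krivitsky model obtained at $\beta=0$ is $Q_{f/M}$.

### 2.1 The Fast Mixing Limit

For a fixed graph $g$, rule (1) is the Gibbs sampler for the Potts distribution

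$$\mu_g(x)\propto\exp\big(\beta\,\#\{ij\in g:x_i=x_j\}\big).$$

Let $s_g(i,j)=\mu_g(x_i=x_j)$. The *fast mixing process* $G_t$ is the Markov chain on graphs in which

$$g\to g+ij\ \text{ at rate } f\,s_g(i,j),\qquad g\to g-ij\ \text{ at rate }1.\tag{2}$$

We denote its equilibrium by $\pi_\beta$.

For fixed $N$, this is the limit of the equilibrium graph distribution as $r_m\to\infty$. Indeed, any limit point of the joint equilibria is invariant under migration alone, and so has the form $\pi(g)\mu_g(x)$. The balance equations for functions of $g$ do not involve $r_m$, and in the limit they say that $\pi$ is stationary for (2).

### 2.2 Equilibrium and Transient Behavior

Let $\|\cdot\|$ denote total variation distance, and put

$$\beta_c=\frac{(\log N)^2}{NL}.$$

**Theorem 1.** *Fix $\varepsilon\in(0,1)$, and let $\beta$ depend on $N$.*

*(a) If $0\le\beta\le(1-\varepsilon)\beta_c$, then $\|\pi_\beta-Q_{f/M}\|\to0$.*

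*(b) If $\beta\ge(1+\varepsilon)\beta_c$, then $\|\pi_\beta-Q_f\|\to0$.*

On both sides of the threshold, then, the equilibrium is asymptotically an edge-only ERGM. Attraction determines which reference measure applies.

**Theorem 2.** *Fix $\beta>0$ and $\varepsilon\in(0,\delta)$, and start the fast mixing process from the empty graph. Let $T_1$ be the first time the mean degree exceeds $(1+\varepsilon)fP$, and $T_2$ the first time the density exceeds $\delta-\varepsilon$. Then, for $i=1,2$,*

$$\frac{\log T_i}{(\log N)^4}\to\frac1{8\beta^2L}\quad\text{in probability.}$$

The constants are suggested by the classical picture of nucleation (see Bovier and den Hollander, 2015). A well-connected group of $n$ vertices stays together, and so renews its own ties. It loses a member only when nearly all of that member's ties are absent at once, which has probability about $e^{-Ln}$. An outsider with $d$ ties to the group meets it a fraction of about $e^{\beta d}/M$ of the time. Acquiring the $m/\beta$ ties needed to join thus has probability about $\prod_{d<m/\beta}e^{\beta d-m}\approx e^{-c}$.

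This gives a group of size $n$ a weight of about $\exp(Ln^2/2-cn)$. The whole population outweighs the empty group when $c<LN/2$, and the smallest weight on the way is $\exp(-c^2/(2L))$. The proofs must show that no collective route into or out of the group changes these values.

## 3 Asymptotic Development

We first set up two comparison tools. We then treat the sparse regime by bounding the process above by a reversible chain, and the dense regime by following a single cohesive group. A finer upper bound yields the lifetime. All asymptotic estimates are for sufficiently large $N$.

### 3.1 Monotonicity and Orientations

We use the random-cluster representation of the Potts model (Grimmett, 2006, chapters 1 and 3). It gives $s_g(i,j)=1/M+(1-1/M)\phi$, where $\phi$ is a connection probability that is nondecreasing in $\beta$ and under the addition of edges to $g$.

Give each pair independent Poisson streams of *dissolution events*, at rate 1, and *formation events*, at rate $f$. Each formation event carries a uniform mark in $[0,1]$, and creates the tie if its mark is at most the current value of $s_g(i,j)$. This construction is monotone in $\beta$ and in the initial graph, and it places $\pi_\beta$ stochastically between $Q_{f/M}$ and $Q_f$.

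Likewise, suppose another chain has the same dissolution rates and, at every graph, formation rates at least those of (2). It can then be coupled so that it contains $G_t$ at all times if it does so initially (cf. Holley, 1974).

Two nested graphs with equally many edges coincide. Also, in equilibrium, $\Pr(ij\in G)=f\,\mathbf E[s_G(i,j)\mathbf 1_{ij\notin G}]$. For $s_0\in\{1/M,1\}$, these facts give

$$\|\pi_\beta-Q_{fs_0}\|\le\big|\mathbf E_{\pi_\beta}t_e-\mathbf E_{Q_{fs_0}}t_e\big|\le f\,\mathbf E_{\pi_\beta}\sum_{ij\notin G}|s_G(i,j)-s_0|.\tag{3}$$

The middle term is monotone in $\beta$. For Theorem 1, it therefore suffices to bound the right side at $\beta=(1\mp\varepsilon)\beta_c$.

Let $E(S)$ count the edges within a vertex set $S$, and $E(S,S')$ those between two disjoint sets. We call a set $B$ *$b$-light* if

$$E(S)+E(S,V\setminus B)\le b|S|\quad\text{for all }S\subseteq B.$$

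Let $\rho(0)\le\rho(1)\le\cdots$ be positive numbers, with $\rho(k)=f$ exactly when $k\ge\kappa$. Define

$$R(k)=\prod_{l<k}\rho(l),\qquad c_1=\log\frac{f^\kappa}{R(\kappa)},\qquad W(g)=\min\prod_vR(\operatorname{indeg}v),\tag{4}$$

where the minimum is over all orientations of $g$. The path reversal used below is standard for balanced orientations (e.g., Borradaile et al., 2017).

**Lemma 1.** *(a) For each pair $ij\notin g$, there are $k\ge0$ and a $(k+2)$-light set containing $i$ or $j$ such that $\rho(k)\le W(g+ij)/W(g)\le f$.*

*(b) There is a set $A$, either empty or of size greater than $2\kappa$, with the following property. The edges not inside $A$ can be assigned to endpoints outside $A$, each $v$ receiving $k_v<2\kappa$ edges, so that*

$$W(g)\le f^{E(A)}e^{-c_1|A|}\prod_{v\notin A}R(k_v).$$

*Proof.* (a) Extending an optimal orientation of $g$ gives the upper bound. For the lower bound, choose among the optimal orientations of $g+ij$ one that minimizes the sum of squared indegrees. Say that $ij$ points to $i$, and that $i$ has indegree $k+1$. Deleting this edge shows that $W(g)\le W(g+ij)/\rho(k)$.

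Let $B$ be the set of vertices reachable from $i$ by directed paths. If some $v\in B$ had indegree at least $k+3$, reversing a path from $i$ to $v$ would lower the sum of squares without raising the product in (4). Hence all indegrees in $B$ are at most $k+2$. No edge points out of $B$, so for $S\subseteq B$ each edge counted by $E(S)+E(S,V\setminus B)$ has its head in $S$. Thus $B$ is $(k+2)$-light.

(b) Repeatedly remove a vertex of current degree less than $2\kappa$, directing its remaining edges toward it. The set $A$ that remains is empty or has minimum degree at least $2\kappa$. Every graph has an orientation in which indegree and outdegree differ by at most one at each vertex. Orient $g[A]$ in this way. All indegrees in $A$ are then at least $\kappa$, and $R(k)=f^ke^{-c_1}$ for $k\ge\kappa$. ∎

### 3.2 The Sparse Regime

We first show that the members of a light set do not gather in large numbers.

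**Lemma 2.** *Suppose $B$ is $b$-light and $e^2Ne^{\beta b}/(M-1)\le1/\beta$. Except with $\mu_g$-probability at most $2Me^{-1/\beta}$, no focus holds more than $1/\beta$ members of $B$. Consequently, for $i\in B$ and $j\ne i$,*

$$s_g(i,j)\le e^{\beta b+1}/M+2Me^{-1/\beta}.$$

*Proof.* Consider the event that the members of $B$ in focus $a$ are exactly those of $S$. There are $(M-1)^{|S|}$ ways to move them to other foci, and each separates the endpoints of at most $b|S|$ edges. The original assignment can be recovered from the new one. The event therefore has probability at most $(e^{\beta b}/(M-1))^{|S|}$. Summing over $a$ and over sets of size $u>1/\beta$, with $\binom Nu\le(eN/u)^u$, gives at most $M\sum_{u>1/\beta}e^{-u}\le 2Me^{-1/\beta}$.

For the second claim, condition on all positions except $x_i$. Outside the exceptional event, $i$ has at most $b+1/\beta$ neighbors in the focus of $j$. The normalizing sum in (1) is at least $M$. ∎

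*Proof of Theorem 1(a).* Let $\beta=(1-\varepsilon)\beta_c$ and $\gamma=(1-\varepsilon/2)\beta_c$. In (4), take

$$\rho(k)=f\min\{1,\,3e^{\gamma k}/M\}.$$

Then $\kappa\asymp N/\log N$ and $c_1=(1+o(1))m^2/(2\gamma)\ge(1+\varepsilon/2)LN/2$.

We claim that $fs_g(i,j)\le W(g+ij)/W(g)$ whenever $ij\notin g$. Take $k$ from Lemma 1(a). The claim is immediate if $\rho(k)=f$. Otherwise $e^{\beta k}\le M^{\beta/\gamma}$, where $\beta/\gamma<1$ is constant. Since $1/\beta\asymp N/(\log N)^2$, Lemma 2 applies with $b=k+2$. It gives $s_g(i,j)\le3e^{\gamma k}/M$, proving the claim.

The chain with formation rates $W(g+ij)/W(g)$ and unit dissolution rates is reversible with respect to $W$. Hence $\pi_\beta$ is dominated by the distribution proportional to $W$. The normalizing constant of that distribution is at least 1, the weight of the empty graph.

We next check that

$$Z=\sum_{k<2\kappa}\binom Nk2^kR(k)=O(1).$$

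For $1\le k\le\kappa$, the $k$th term is at most $(6efPe^{\gamma k/2}/k)^k$. The expression in parentheses is convex in $k$. It is below $1/2$ both at a sufficiently large fixed $k$ and at $k=\kappa$, and so throughout the interval between them. For $\kappa<k<2\kappa$, the term is at most $\exp(O(\kappa\log(N/\kappa))-c_1)=e^{-\Omega(N)}$.

In Lemma 1(b), the graph is determined by $A$, $g[A]$ and the assigned edges. Graphs with $A$ empty and more than $CN$ edges thus have total weight at most $Z^N2^{-CN}$. Graphs with $A$ nonempty have total weight at most

$$Z^N\sum_{n>2\kappa}\binom Nne^{Ln^2/2-c_1n}\le(2Z)^Ne^{-\varepsilon LN\kappa/2}.$$

It follows that $\pi_\beta(t_e>CN)\le e^{-N}$ for a suitable constant $C$.

Now suppose $t_e(g)\le CN$. Since $E(S)\le\min\{CN,|S|^2\}$, the whole set $V$ is $\sqrt{CN}$-light, and Lemma 2 applies to it. For $ij\notin g$, condition on all positions other than $x_i$ and $x_j$. These two positions are then independent. The law of $x_i$ is a mixture that gives weight $1-w_i$ to the uniform distribution, where

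$$w_i\le\frac1M\sum_a\big(e^{\beta n_i(a)}-1\big)\le\frac{2\beta\deg i}{M}$$

outside the exceptional event of Lemma 2. The same holds for $x_j$. The conditional probability that $x_i=x_j$ is at most $1/M+w_iw_j$, and so

$$\sum_{ij\notin g}\Big(s_g(i,j)-\frac1M\Big)\le\Big(\frac{4\beta CN}M\Big)^2+2N^2Me^{-1/\beta}=O(\beta^2).$$

The right side of (3) is therefore $O(\beta^2+N^2e^{-N})$, which tends to zero. ∎

### 3.3 Growth of a Cohesive Group

In this subsection we assume $\beta_c\le\beta=O(1)$, and put

$$K=2\Big\lceil\frac{5\log N}\beta\Big\rceil,\qquad \tau=\sqrt{\log N},\qquad n_0=\lceil K\tau\rceil,\qquad \eta=\frac M{N^4}.$$

Then $K=\Omega(\log N)$, $c\asymp K\log N$ and $n_0=o(N)$. We call a vertex set *cohesive* if it induces a $K$-edge-connected graph.

**Lemma 3.** *Let $A$ be cohesive in $g$, and let $j\in A$. Then $s_g(i,j)\ge1-\eta$ for $i\in A$. If $v\notin A$ has at least $d$ neighbors in $A$, then*

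$$s_g(v,j)\ge\alpha(d):=\frac{1-\eta}{1+Me^{-\beta d}}.$$

*Proof.* A $K$-edge-connected graph with $K$ even has $K/2$ edge-disjoint spanning trees (Nash-Williams, 1961; Tutte, 1961). By monotonicity, we may keep only these trees and the $d$ edges at $v$.

First omit $v$. Let $D_l(x)$ count the edges of the $l$th tree whose endpoints are in different foci. By Hölder's inequality, the reciprocal of the probability that all of $A$ shares a focus is

$$\frac1M\sum_{x_A}\prod_le^{-\beta D_l(x)}\le\frac1M\prod_l\Big(\sum_{x_A}e^{-\beta KD_l(x)/2}\Big)^{2/K}=\big(1+(M-1)e^{-\beta K/2}\big)^{|A|-1}\le e^\eta .$$

Restoring $v$ multiplies the weight of $x_A$ by $\sum_ae^{\beta n_v(a)}$. This factor is largest when $A$ shares a focus, so that event still has probability at least $1-\eta$. Given that event, $v$ is in the same focus with probability $e^{\beta d}/(M-1+e^{\beta d})$. ∎

We now extract a one-dimensional chain that records the size of such a group.

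**Lemma 4.** *Fix $0<\lambda<L$. Using auxiliary randomness, the trajectory from any initial graph can be divided into rounds, each lasting between $\tau$ and $(N+1)\tau$. Each round begins at a level in $\{n_0-1,\dots,N\}$, the first at level $n_0-1$. The levels form a Markov chain that rises by at most one per round, and the following hold.*

*(a) At the start of a round at level $n\ge n_0$, and conditionally on the levels so far, $G$ contains a Bernoulli graph of density $\delta'=\delta-o(1)$ on $n$ vertices. Throughout a round that begins and ends at level $N$, the set $V$ is cohesive.*

*(b) The probability $u_n$ of rising from level $n$ is at least $e^{-(1+o(1))c}$, uniformly for $n_0\le n<N$. Also $u_{n_0-1}\ge e^{-o(c^2)}$.*

*(c) For $n_0-1\le n<n'$, the probability of moving from level $n'$ to a level at most $n$ is at most*

$$\exp\Big(-\lambda\sum_{l=n}^{n'-1}l+\lambda(n'-n-1)\frac N4\Big).$$

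*Proof.* Divide time into periods of length $\tau$. Call a formation event *sure* if its mark is at most $1-\eta$. Call a pair *fresh* at the end of a period if, during the last $\tau-1$ time units, it had a sure event with no later dissolution event. Pairs are fresh independently, with a common probability $\delta'\to\delta$.

*Construction of a round.* A round at level $n\ge n_0$ starts with an $n$-element set $A$ and a Bernoulli graph $H_0\subseteq G$ of density $\delta'$ on $A$. Let $H_t$ evolve on $A$ by accepting all sure events and all dissolution events. Its pairs evolve independently, and each is an edge with probability at least $\delta'$ at every time.

We maintain a *retained set*, initially $A$. Whenever $H_t$ has fewer than $K$ edges across a bipartition of the retained set, we discard the smaller side, making any choices by a fixed rule. By Lemma 3 and induction over events, $G_t$ contains $H_t$ on the retained set.

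If fewer than $n_0$ vertices remain, the round ends with the current period, at level $n_0-1$. Otherwise it ends with the first period that has no discard. The new level is then the size of the retained set, and all fresh pairs in that set are edges of $G$. In either case, at most $N+1$ periods are used.

If $n<N$, we also fix a vertex $v\notin A$. Let $\mathcal R$ be the event that there are distinct $j_1,\dots,j_K\in A$ such that:

- the pairs $vj_1,\dots,vj_K$ have formation events, in this order, during the first time unit, the $l$th having mark at most $\alpha(l-1)$;
- none of these pairs has a dissolution event during the first period.

Suppose $\mathcal R$ occurs and the first period has no discard. By Lemma 3, these $K$ ties all form, so $A\cup\{v\}$ is cohesive for the last $\tau-1$ time units. Its fresh pairs are then edges of $G$, and we end the round at level $n+1$ with this set.

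A round at level $n_0-1$ lasts one period. Fix a $K$-regular, $K$-edge-connected graph on $n_0$ vertices, such as the $(K/2)$th power of a cycle. We rise to level $n_0$, with these vertices, if each of its edges has a formation event with mark at most $1/M$ in the first time unit and no dissolution event in the period. Again, all fresh pairs in the set are then edges of $G$.

*Renewal.* Condition on the past up to the start of a period. Freshness, absence of a discard, $\mathcal R$, and success at level $n_0-1$ are all increasing in the formation events and decreasing in the dissolution events. Events of this kind are positively correlated, by the Harris inequality for Poisson processes (Last and Penrose, 2017, Theorem 20.4). Moreover, $\mathcal R$ is independent of the events on pairs inside $A$, so conditioning on its failure does not affect those pairs.

Thus, given that the round ends with this period at a specified level of at least $n_0$, the fresh pairs of the new set dominate a Bernoulli graph of density $\delta'$. Stochastic domination can be realized by a coupling (Strassen, 1965), so we may select a subgraph with exactly this conditional law as the next $H_0$. This gives the Markov property and (a).

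*Downward steps.* Consider a fixed set of $h\ge n_0/2$ pairs in $A$. Its edge count in $H_t$ can be below $K$ only if it starts there or jumps down from $K$, and such jumps occur at rate $K$. The probability that this happens by time $(N+1)\tau$ is at most

$$\big(1+K(N+1)\tau\big)\Pr\big(\mathrm{Bin}(h,\delta')\le K\big)\le e^{-(L-o(1))h},$$

where we used $h/K\to\infty$ and $K=\Omega(\log N)$.

Suppose a round moves from $n'$ to a level at most $n$. Let $n'=a_0>a_1>\dots>a_r$ be the sizes of the retained set, up to the first that is at most $n$. Put $d_i=a_{i-1}-a_i\le a_i$. The $i$th bipartition separates $d_ia_i\ge n_0/2$ pairs. These sets of pairs are disjoint, so their histories in $H$ are independent.

Given the sizes, the $i$th discard can be chosen in at most $(2a_i)^{d_i}=e^{o(d_ia_i)}$ ways. A given sequence of sizes therefore has probability at most $\exp(-(L-o(1))\sum_i d_ia_i)$. The sum of $\prod_i\exp(-(L-\lambda-o(1))d_in_0/2)$ over all nonempty sequences of positive integers tends to zero. Hence the probability in (c) is at most $\exp(-\lambda\min\sum_id_ia_i)$, with the minimum taken over the possible sequences of sizes.

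Since $a_{r-1}/2\le a_r\le n$, replacing $a_r$ by $n$ can only decrease $a_r(a_{r-1}-a_r)$. After this replacement, and using $d_i\le N/2$,

$$\sum_id_ia_i=\sum_{l=n}^{n'-1}l-\sum_i\frac{d_i(d_i-1)}2\ge\sum_{l=n}^{n'-1}l-(n'-n-1)\frac N4 .$$

This proves (c).

*Upward steps.* Split the first time unit into $K$ equal slots. In slot $l$, at least $K$ pairs between $v$ and $A$ are still unused. One of them has a suitably marked event with probability at least $1-e^{-f\alpha(l-1)}\ge\delta\alpha(l-1)$. Since $-\log\alpha(d)\le(m-\beta d)_++1$,

$$\Pr(\mathcal R)\ge(\delta e^{-\tau})^K\prod_{d<K}\alpha(d)\ge e^{-c-m-O(K\tau)}=e^{-(1+o(1))c}.$$

By (c), the first period has no discard with probability at least $1/2$, independently of $\mathcal R$. Finally,

$$u_{n_0-1}=\big((1-e^{-f/M})e^{-\tau}\big)^{Kn_0/2}=e^{-O(Kn_0\log N)}=e^{-o(c^2)}.$$

This proves (b). ∎

### 3.4 The Dense Regime

*Proof of Theorem 1(b).* Let $\beta=(1+\varepsilon)\beta_c$. Fix $\zeta$ with $1/(1+\varepsilon)<\zeta<1$, and fix $\lambda\in(\zeta L,L)$. Put $c'=\zeta LN/2$. Then $u_n\ge e^{-c'}$ for $n_0\le n<N$. Also $\lambda N/4\le c'$, because $\zeta>1/2$. Define

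$$\Psi(n)=\sum_{l=n}^{N-1}(\lambda l-c').$$

Since $\lambda>\zeta L$, there is a constant $\xi>0$ with $\Psi(n)\ge\xi N(N-n)$.

Level $N$ can be reached from every level, so the level chain has a unique stationary distribution $(p_n)$. Equate the upward and downward flows between $\{\le n\}$ and $\{>n\}$. Lemma 4(c) gives

$$p_ne^{\Psi(n)}\le\frac{e^{-c'}}{u_n}\sum_{n'>n}p_{n'}e^{\Psi(n')}.$$

By downward induction, $p_n\le(2e^{-\xi N})^{N-n}$ for $n\ge n_0$. For $n=n_0-1$, the same bound holds with an extra factor $e^{o(N^2)}$, which is negligible because $n_0=o(N)$. Hence $1-p_N=e^{-\Omega(N)}$.

Rounds that do not both begin and end at level $N$ have long-run frequency at most $2(1-p_N)$. No round is more than $N+1$ times as long as another. By Lemma 4(a) and the ergodic theorem, $V$ therefore fails to be cohesive with $\pi_\beta$-probability $e^{-\Omega(N)}$.

Lemma 3 now bounds the right side of (3), with $s_0=1$, by $fN^2(\eta+e^{-\Omega(N)})=O(1/N)$. ∎

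### 3.5 The Lifetime of the Sparse State

We now fix $\beta>0$, so that $c\asymp m^2$ and $c^2/(2L)\sim(\log N)^4/(8\beta^2L)$. Since $T_1\le T_2$ for large $N$, Theorem 2 will follow from an upper bound on $T_2$ and a lower bound on $T_1$.

#### 3.5.1 The Upper Bound

Fix $\lambda<L$. By Lemma 4, the first change from a level $n\in[n_0,N)$ is upward with probability at least $(1+e^{c'-\lambda(n-1)})^{-1}$, where now $c'=(1+o(1))c$.

Start an attempt at level $n_0-1$. Abandon it if its first round fails to rise, or if the level ever falls. The attempt reaches level $N$ with probability at least

$$e^{-o(c^2)}\prod_{l\ge0}\big(1+e^{c'-\lambda l}\big)^{-1}=\exp\Big(-(1+o(1))\frac{c^2}{2\lambda}\Big).$$

Its expected duration is at most $(1+Ne^{c'})(N+1)\tau=e^{O(c)}$, and a new attempt can start from any graph. Level $N$ is thus reached in expected time at most $\exp((1+o(1))c^2/(2\lambda))$.

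At that moment the density exceeds $\delta-\varepsilon$ with probability tending to one, by Lemma 4(a). Markov's inequality, with $\lambda\uparrow L$, gives the required upper bound on $T_2$.

#### 3.5.2 A Dominating Process

For fixed $\beta$ we need a replacement for Lemma 2.

**Lemma 5.** *Suppose $g$ has maximum degree at most $D$, the set $B$ is $b$-light, and $q:=e^{\beta(b+1)}/M\le1/(4eD)$. Let $I\subseteq B$ have one or two elements, and let $j\notin I$. Then all of $I$ shares the focus of $j$ with $\mu_g$-probability at most $2q^{|I|}$.*

*Proof.* On this event, let $S$ be the set of vertices reachable from $I$ by paths lying in $B\setminus\{j\}$ and in the focus of $j$. Reassigning $S$ arbitrarily separates the endpoints of at most $(b+1)|S|$ edges. The original assignment can be recovered from the position of $j$. A given $S$ thus has probability at most $q^{|S|}$.

In a graph of maximum degree $\Delta$, at most $(e\Delta)^t$ connected sets of size $t+1$ contain a given vertex. Contracting $I$ to one vertex shows that at most $(2eD)^t$ choices of $S$ have size $|I|+t$. Summing over $t$ proves the lemma. ∎

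Since $T_1$ is nondecreasing in $\varepsilon$, we may assume $\varepsilon<1/10$. Put

$$z=\Big(1+\frac\varepsilon2\Big)\frac fM,\qquad m_0=\log\frac fz,\qquad\sigma=\varepsilon m,\qquad\Lambda=\frac{\sigma^2}{8\beta},\qquad D=\lceil m^6\rceil .$$

In (4), take $\rho(k)=\min\{f,\,ze^{\sigma+\beta k}\}$. Then $\kappa\sim(1-\varepsilon)m/\beta$ and $c_1\sim(1-\varepsilon)^2c$. Let $d_U(v)$ be the number of neighbors of $v$ in $U$, and define

$$\Phi_U(g)=\log\frac{W(g[U])}{z^{E(U)}}+\frac\sigma2\sum_{v\notin U}(d_U(v)-1)_+-\Lambda|U|,\qquad\Phi(g)=\max_{U\subseteq V}\Phi_U(g).$$

The maximizing set $U$ plays the part of the incipient group. We have $\Phi\ge0$, and by Lemma 1(a) adding an edge raises $\Phi$ by an amount between $0$ and $m$.

**Lemma 6.** *If $g$ has maximum degree at most $D$ and $ij\notin g$, then $fs_g(i,j)\le ze^{\Phi(g+ij)-\Phi(g)}$.*

*Proof.* Let $U$ attain the maximum at $g$. The increment of $\Phi$ is at least that of $\Phi_U$.

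Each added edge multiplies $W$ by at least $\rho(0)=ze^\sigma$. For $S\subseteq V\setminus U$, therefore,

$$0\ge\Phi_{U\cup S}-\Phi_U\ge\sigma\big(E(S)+E(S,U)\big)-\frac\sigma2E(S,U)-\Lambda|S|.$$

Thus $V\setminus U$ is $b_0$-light, with $b_0=2\Lambda/\sigma=\sigma/(4\beta)$. Lemma 5 applies to this set with $q=q_0:=e^{\beta+\sigma/4}/M$. Up to exchanging $i$ and $j$, there are three cases.

*Case 1: $i\notin U$, and either $j\notin U$ or $d_U(i)=0$.* The probability that $i$ is in the focus of $j$ while none of its neighbors is there is at most $1/M$. For each neighbor $i'$ of $i$, at least two of $i,i',j$ lie outside $U$. Hence $s_g(i,j)\le1/M+2Dq_0^2\le z/f$.

*Case 2: $i\notin U$, $j\in U$, and $d_U(i)\ge1$.* The increment of $\Phi_U$ is $\sigma/2$, and $fs_g(i,j)\le2fq_0\le ze^{\sigma/2}$.

*Case 3: $i,j\in U$.* Apply Lemma 1(a) to $g[U]$, obtaining $k$ and a set $B'$. It suffices to show that $fs_g(i,j)\le\rho(k)$, and we may assume $\rho(k)<f$. Then $e^{\beta k}\le M^{1-\varepsilon}$.

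The set $B'\cup(V\setminus U)$ is $\max\{k+2,b_0\}$-light in $g$. To see this, split any subset into its parts inside and outside $U$, and add the two lightness inequalities. Lemma 5 therefore applies, and gives

$$fs_g(i,j)\le2fe^{3\beta+\beta k+\sigma/4}/M\le ze^{\sigma+\beta k}=\rho(k).\qquad∎$$

#### 3.5.3 The Critical Group

Put $n_*=c_1/L$, $j_*=\delta n_*^2/2$ and $y=m_0j_*$. These have orders $m^2$, $m^4$ and $m^5$, respectively.

**Lemma 7.** $Q_z(\Phi>y-m)\le\exp\big(-y-(1-o(1))\,c_1^2/(2L)\big)$.

*Proof.* First consider sets $U$ of size $u>D$. If $\Phi_U\ge0$, at least $\Lambda u/m$ edges meet $U$. Under $Q_z$, the number of such edges is binomial with mean $O(u)$. Since $\Lambda/m\asymp m$, this event has probability $e^{-\Omega(um\log m)}$. Summing over the at most $N^u$ sets of each size gives at most $e^{-D}$, which is negligible.

For $|U|\le D$, apply Lemma 1(b) to $g[U]$. It gives a set $A\subseteq U$ with

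$$\Phi_U\le m_0E(A)-c_1|A|+X_A.\tag{5}$$

Here $X_A$ is the maximum of

$$\sum_{v\in U\setminus A}\Big(\log\frac{R(k_v)}{z^{k_v}}-\Lambda\Big)+\frac\sigma2\sum_{v\notin U}(d_U(v)-1)_+$$

over all $U\supseteq A$ of size at most $D$, and all assignments of disjoint sets of $k_v<2\kappa$ incident edges of $g[U]$ to the vertices $v\in U\setminus A$. For fixed $A$, the variable $X_A$ is independent of $E(A)$ under $Q_z$.

We claim that $\mathbf E\,e^{1.1X_A}\le4$. The function $\log(f^k/R(k))$ is concave in $k$, vanishes at $0$, and equals $c_1$ at $2\kappa$. Since $c_1/(2\kappa)\sim(1-\varepsilon)m/4$, we have $R(k)\le f^ke^{-km/5}$ for $k\le2\kappa$. Also $R(k)/z^k\le e^{km}$.

Bound the maximum in $e^{1.1X_A}$ by a sum, and take expectations. For fixed $U$, each $v\in U\setminus A$ contributes a factor at most

$$e^{-\Lambda}\sum_{k<2\kappa}(Dz)^k\Big(\frac{R(k)}{z^k}\Big)^{1.1}\le e^{-\Lambda}\sum_{k\ge0}\big(Dfe^{-m/10}\big)^k\le2e^{-\Lambda}.$$

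Each $v\notin U$ independently contributes at most $1+\sum_{d\ge2}(Dz)^dM^{\varepsilon(d-1)}=1+o(1/N)$. Summing over $U$ gives at most $2(1+2e^{-\Lambda})^N\le4$, as claimed.

Now let $|A|=n\le D$. Put $\Delta_j=y-m+c_1n-m_0j$, and let $J$ be the least $j$ with $\Delta_j\le0$. Split according to the value $j$ of $\min\{E(A),J\}$. By independence and Markov's inequality, the right side of (5) exceeds $y-m$ with probability at most

$$\sum_{j\le J}4\binom{\binom n2}{j}z^je^{-1.1(\Delta_j)_+}.$$

Substitute $z^j=f^je^{\Delta_j-y+m-c_1n}$, and sum over the at most $N^n$ choices of $A$. Each pair $(n,j)$ with $j\le\min\{J,\binom n2\}$ then contributes at most $4e^{m-y+\Gamma(n,j)}$, where

$$\Gamma(n,j)=\log\Big[\binom{\binom n2}jf^j\Big]-(c_1-\log N)n-0.1(\Delta_j)_+ .$$

There are only $m^{O(1)}$ such pairs, so it remains to maximize $\Gamma$.

The first term of $\Gamma$ is at most $O(j\log m)$, and $j\le J=O(m^4+mn)$. If $n>m^{5/2}$ or $\Delta_j>m^{9/2}$, it follows that $\Gamma\le-\Omega(m^{9/2})$, which is negligible.

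In all other cases $j=j_*+O(m^{7/2})=(1+o(1))j_*$. Put $\nu=n/n_*$, so that $\nu^2\ge\delta-o(1)$. Let $\mathcal H$ be the binary entropy function, in natural logarithms. The logarithm of the binomial coefficient is at most $(n^2/2)\mathcal H(2j/n^2)$. Hence $\Gamma/n_*^2\to-\infty$ along any sequence with $\nu\to\infty$. Along any sequence on which $\nu$ converges, the limit superior of $\Gamma/n_*^2$ is at most the maximum over $\nu\ge\sqrt\delta$ of

$$\psi(\nu)=\frac{\nu^2}2\mathcal H\Big(\frac\delta{\nu^2}\Big)+\frac\delta2\log f-L\nu .$$

The derivative $\psi'(\nu)=-\nu\log(1-\delta/\nu^2)-L$ is decreasing and vanishes at $\nu=1$. The maximum is therefore $\psi(1)=-L/2$. Since $Ln_*^2/2=c_1^2/(2L)$, the lemma follows. ∎

*Completion of the proof of Theorem 2.* Let $\mathcal D$ be the set of graphs with $\Phi\le y$, maximum degree at most $D$, and mean degree at most $(1+\varepsilon)fP$. This set is closed under edge deletion. Let $\partial\mathcal D$ consist of those members from which adding some edge leads out of $\mathcal D$.

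A graph in $\partial\mathcal D$ has $\Phi>y-m$, or has a vertex of degree $D$, or is within one edge of the mean degree limit. Under $Q_z$, reaching degree $D$ has probability at most $e^{-D}$, and coming within one edge of the mean degree limit or exceeding it has probability $e^{-\Omega(N)}$. Together with Lemma 7, these bounds also show that $Q_z(\mathcal D)\to1$.

Let $\bar G_t$ be the chain on $\mathcal D$ with formation rates $ze^{\Phi(g+ij)-\Phi(g)}$ and unit dissolution rates, with exits from $\mathcal D$ suppressed. Its equilibrium $\bar\pi$ is proportional to $Q_z(g)e^{\Phi(g)}$ on $\mathcal D$. Since $0\le\Phi\le y$ there,

$$\bar\pi(\partial\mathcal D)\le\frac{e^yQ_z(\partial\mathcal D)}{Q_z(\mathcal D)}\le\exp\Big(-(1-o(1))\frac{c_1^2}{2L}\Big).$$

Start $\bar G$ in equilibrium. Since $G_0$ is empty, Lemma 6 and monotonicity let us keep $G_t\subseteq\bar G_t$ until a formation event for $G$ occurs while $\bar G_t\in\partial\mathcal D$. The expected number of such events by time $t$ is at most $tfN^2\bar\pi(\partial\mathcal D)$. Hence

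$$\Pr(T_1\le t)\le tfN^2\exp\Big(-(1-o(1))(1-\varepsilon)^4\frac{c^2}{2L}\Big).$$

As $T_1$ is nondecreasing in $\varepsilon$, the bound remains valid with any smaller positive value of $\varepsilon$ on the right. Letting that value decrease to zero matches the upper bound of section 3.5.1. ∎

## 4 Discussion

We comment on two features of the results: the time scales to which they apply, and their dependence on the form of attraction.

### 4.1 A Third Time Scale

The original derivation of the sparse reference model separates two time scales, those of migration and of tie turnover. A fixed attraction introduces a third, the waiting time for a self-sustaining group. By Theorem 2, this exceeds every power of $N$. A simulation of (2) started from the empty graph and run for polynomial time would thus, with probability tending to one, never show the dense equilibrium. Constant mean degree remains a sound description over such periods, although it is no longer a property of the long run.

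Because we take $r_m\to\infty$ first, Theorem 1 also holds for finite migration rates that grow sufficiently fast with $N$. We have not quantified that growth, and we make no claim about the threshold or lifetime at fixed $r_m$. The window $\beta=(1+o(1))\beta_c$ is also left open.

### 4.2 Bounded Attraction

The dense regime requires that the pull of many friends can outweigh all $M$ alternatives. Suppose that the weight $e^{\beta n_i(a)}$ in (1) is replaced by a function of $n_i(a)$ with values in a fixed interval $[1,C]$. Whichever of two vertices moved last then chose the other's focus with probability at most $C/M$. Hence $s_g(i,j)\le C/M$ for every graph, and the fast mixing equilibrium is dominated by $Q_{Cf/M}$.

Bounded attraction therefore preserves bounded mean degree, however large the bound. Logit attraction of any fixed strength does not. Whether the process has a sparse equilibrium thus depends on how individuals respond to large gatherings of friends, which a sparse network will seldom present.

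## 5 Conclusion

We have shown that the fast mixing contact formation process with logit attraction, at fixed tie rates and with order $N$ foci, generates both standard ERGM reference models. It yields the Krivitsky model below the threshold $(\log N)^2/(N\log(1+r_f/r_\ell))$ and the conventional Bernoulli model above it, outside a window of vanishing relative width. For fixed attraction and an empty initial graph, the sparse state persists for a time whose logarithm is asymptotic to $(\log N)^4/(8\beta^2\log(1+r_f/r_\ell))$. How these values change under finite migration rates, or when foci have limited capacity, remains to be determined.
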